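# Robustness of Smoothed Quantum Classifiers against Sparse Attacks and the Quantum Capacity Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Depolarizing the input of a quantum classifier can make its predictions provably robust. We ask how many qudits of an entangled input an adversary may corrupt when each qudit, of dimension $d$, is depolarized independently with probability $p$. Suppose the benign input receives its label with probability $1-e^{-L}$, and let $\kappa_m=(1-p)\log(1+m(1-p)/p)$. We show that the optimal certified number of qudits is $L/\kappa_{d^2}+O(\sqrt L)$ when the noise has positive quantum capacity, and $L/\kappa_d+O(\sqrt L)$ when it breaks entanglement. Both exceed the radii from pure differential privacy by the factor $1/(1-p)$. We then prove that the first formula fails at every noise level above the capacity threshold. The optimal robustness certificate therefore determines the quantum capacity threshold of the depolarizing channel.

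## I. Introduction

Weber, Liu, Li, Zhang and Zhao [1] showed that quantum hypothesis testing decides whether the score of a classifier on one state guarantees its prediction on another. Following Du et al. [2], they also considered smoothing by depolarization, and found the exact robust radius for a single pure qubit.

For a register of many qubits, it is natural to depolarize each qubit independently and to let the adversary choose a few of them to attack. Such an attack can make the input orthogonal to the original, so conditions on input fidelity give no guarantee. *How many corrupted qubits can be tolerated, and does their entanglement with the untouched qubits matter?*

In classical randomized smoothing [3], the corresponding question is answered by the Neyman–Pearson lemma for product distributions [4]. Rényi divergences give convenient sufficient conditions [5]. The closest quantum results concern differential privacy. Local depolarization was studied in Ref. [6], states differing on a few qubits in Ref. [7], and composition for product inputs in Ref. [8]. Shi [9] computed the pure privacy parameter of local depolarization without a reference system. Li, Guan and Ying [10] computed that of the depolarizing channel with a noiseless reference. Guan and Qin [11] showed that, when one register is changed, noisy untouched registers can increase distinguishability, but cannot if their noise breaks entanglement. These results do not give the optimal radius.

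In this work, we determine its leading term when the noise has positive quantum capacity and when it breaks entanglement (Table I). In the first case, the worst attack is superdense coding [12] against partners protected by an error-correcting code. We prove that no attack matches its strength above the capacity threshold.

In 'Results', we state the theorems and give an example showing why they do not reduce to the classical problem. 'Discussion' describes what remains open, and 'Methods' contains the proofs.

**Table I. Summary of results.** Radii are divided by $L=-\log(1-p_{\mathrm A})$, as $L\to\infty$. The capacity threshold is $p_c$.

| Noise | Pure differential privacy | Optimal radius |
|---|---|---|
| $p<p_c$ | $(1-p)/\kappa_{d^2}$ | $1/\kappa_{d^2}$ |
| $p_c<p<d/(d+1)$ | $(1-p)/\kappa_{d^2}$ | above $1/\kappa_{d^2}$, at most $1/\kappa_d$ |
| $p\ge d/(d+1)$ | $(1-p)/\kappa_d$ | $1/\kappa_d$ |

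## II. Results

### A. Preliminaries

*Notation.* Fix $d\ge2$ and $0<p<1$. Logarithms are natural. For a set $T$ of qudits, let
$$\mathbb E_TX=d^{-|T|}\mathbb 1_T\otimes\operatorname{Tr}_TX,\qquad \mathcal D_T=\prod_{i\in T}\big((1-p)\,\mathrm{id}+p\,\mathbb E_i\big).$$
These are commuting, unital, self-adjoint channels. We write $\mathcal D$ when $T$ contains all qudits. For $e\in(\mathbb Z_d^2)^T$, let $X^e$ be the conjugate of $X$ by the Weyl (generalized Pauli) operator with label $e$. Let $|e|$ count the nonzero entries of $e$. The average of $X^e$ over all $e$ is $\mathbb E_TX$. A *test* is an operator $0\le M\le\mathbb 1$.

*Smoothed classifiers and sparse attacks.* A smoothed classifier measures $\mathcal D\sigma$ and predicts the most likely outcome. Suppose this outcome has probability at least $p_{\mathrm A}=1-e^{-L}$ on the benign state $\sigma$. Write $\rho\sim_k\sigma$ if the two states agree after tracing out some set of at most $k$ qudits. This covers every channel acting on $k$ qudits.

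For $e^{-L}<q<1$, let $K_q(p,L)$ be the largest $k$ such that
$$\operatorname{Tr}[M\mathcal D\sigma]\le e^{-L}\quad\Longrightarrow\quad\operatorname{Tr}[M\mathcal D\rho]<q\tag{1}$$
for registers of every size, all $\rho\sim_k\sigma$, and all tests $M$.

For $q=1/2$, this is the necessary and sufficient condition $\beta^*_{1-p_{\mathrm A}}(\mathcal D\sigma,\mathcal D\rho)>1/2$ of Ref. [1]. Thus $K_{1/2}$ is the largest radius that can be certified from $p_{\mathrm A}$, $p$ and $d$ alone. For $q>1/2$, condition (1) excludes a wrong label from a classifier that abstains unless its top score reaches $q$.

*Randomized response.* Put $a_m=1-p+p/m$ and $c_m=p/m$. On $m$ letters, consider the distributions
$$P_m=(a_m,c_m,c_m,\dots,c_m),\qquad P'_m=(c_m,a_m,c_m,\dots,c_m).$$
Their relative entropy is $\kappa_m=(1-p)\log(a_m/c_m)$. Writing $H_m$ for the entropy of $P_m$, we have
$$H_m+\kappa_m=-a_m\log c_m-c_m\log a_m-(m-2)c_m\log c_m.\tag{2}$$

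*Rényi divergences.* For $\mu\ge0$, $\sigma>0$ and $1<\alpha\le2$, define
$$Q_\alpha(\mu\|\sigma)=\operatorname{Tr}[\mu^\alpha\sigma^{1-\alpha}],\qquad \tilde Q_\alpha(\mu\|\sigma)=\operatorname{Tr}\Big[\big(\sigma^{\frac{1-\alpha}{2\alpha}}\mu\,\sigma^{\frac{1-\alpha}{2\alpha}}\big)^\alpha\Big].$$
Both are multiplicative under tensor products and do not increase under channels, and $\tilde Q_\alpha\le Q_\alpha$ [13]. In particular, every test satisfies
$$\operatorname{Tr}[M\mu]^{1+s}\le\operatorname{Tr}[M\sigma]^s\,\tilde Q_{1+s}(\mu\|\sigma).\tag{3}$$

*Noise thresholds.* By the quantum capacity theorem [14], the depolarizing channel has positive capacity if and only if some state $\mathcal D_R\psi_{SR}$ has conditional entropy $H(S|R)<0$. In that case, for every $k$ there are such states with $|S|=k$ from which a decoder on $R$ recovers $k$ Bell pairs with arbitrarily small error.

The entropy condition is open in $p$, and the capacity is non-increasing in $p$. Hence the capacity is positive exactly for $p<p_c$, for a threshold $0<p_c<d/(d+1)$. We never use the value of $p_c$. The channel breaks entanglement, meaning that it is a measurement followed by a state preparation, exactly when $p\ge d/(d+1)$ [15].

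### B. Robustness condition from Rényi divergences

If a Weyl operator and then the noise act on half of a Bell pair, a Bell measurement sees randomized response on $d^2$ letters. For Rényi orders between one and two, no attack on any input does better.

**Theorem 1 (Rényi robustness bound).** *Let $\rho\sim_k\sigma$ and $0<s\le1$. Then*
$$\tilde Q_{1+s}(\mathcal D\rho\|\mathcal D\sigma)\le Z(s)^k,\qquad Z(s):=Q_{1+s}(P_{d^2}\|P'_{d^2}).$$
*The bound also holds if only the attacked qudits are depolarized, and is then attained. The prediction is unchanged whenever*
$$(1-p_{\mathrm A})^sZ(s)^k<2^{-1-s}.\tag{4}$$

For comparison, pure privacy bounds of the kind in Refs. [9–11] give the condition $(1-p_{\mathrm A})(a_m/c_m)^k<1/2$. Here $m=d^2$ in general and $m=d$ for entanglement-breaking noise. For qubits with $p_{\mathrm A}=0.999$, this certifies $4$ qubits at $p=0.6$ and $30$ at $p=0.9$. Condition (4) with $s=1$ certifies $6$ and $76$.

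### C. Optimal radius and the capacity threshold

**Theorem 2 (Optimal radius).** *Fix $d$, $p$ and $q\in(0,1)$. As $L\to\infty$,*
$$L/\kappa_{d^2}-O(\sqrt L)\le K_q(p,L)\le L/\kappa_d+O(\sqrt L).$$
*Moreover,*
$$K_q(p,L)=\begin{cases}L/\kappa_{d^2}+O(\sqrt L),&p<p_c,\\ L/\kappa_d+O(\sqrt L),&p\ge d/(d+1).\end{cases}$$

The matching attacks are products of single-qudit unitaries. The theorem therefore also holds for an adversary restricted to those.

Above $p_c$, the attack based on error correction is unavailable. This does not by itself exclude another attack of equal strength, particularly one that only has to succeed half of the time. The next theorem excludes it.

**Theorem 3 (Capacity threshold).** *Let $p\ge p_c$, and put $t=-\log(1-p)$ and $t_c=-\log(1-p_c)$. If $t_c/(t_c+t)<q<1$, then*
$$\liminf_{L\to\infty}\frac{K_q(p,L)}{L}>\frac1{\kappa_{d^2}}.$$

The ratio $t_c/(t_c+t)$ equals $1/2$ at $p_c$ and is smaller above it. Since $\kappa_{d^2}$ is continuous in $p$, Theorems 2 and 3 give the following.

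**Corollary 1.** *For $p\ne p_c$, we have $K_{1/2}(p,L)\sim L/\kappa_{d^2}$ if and only if the depolarizing channel has positive quantum capacity. For $q>1/2$, the same equivalence holds for $K_q$ at every $p$, and $\liminf_L K_q(p,L)/L$ jumps upward at $p_c$.*

Strong converse theorems for the quantum capacity [16, 17] concern codes of fixed positive rate. Here the untouched register may be arbitrarily large compared with $k$. We instead prove a differential inequality in the noise strength that is independent of the register size (Lemma 4). It is a quantum analogue of the Moore–Shannon inequality for network reliability [18].

### D. Toy example with two attacked qubits

A code that corrects Pauli errors on $k$ qubits corrects all errors on them. One might expect that Pauli attacks likewise dominate all attacks under every test, which would give Theorem 1 at once. This is false.

Take two Bell pairs and depolarize only their first halves. For $p<p_c$, encoding the second halves approximates this situation arbitrarily well. Write $a=a_4$ and $c=c_4$. By data processing, a Pauli attack on two qubits of any input gives smoothed states at trace distance at most that of $P_4^{\otimes2}$ and $P_4'^{\otimes2}$, namely
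$$a^2-c^2+4(ac-c^2).$$

Now attack with the unitary $U=(X\otimes X+iY\otimes Y)/\sqrt2$. Identify the Bell basis with the Pauli operators. The smoothed benign state is
$$c^2\mathbb 1+(a^2-c^2)|I\rangle\langle I|+(ac-c^2)\Pi,$$
where $\Pi$ projects onto the six Paulis $W$ of weight one. The attacked state has the same form, with $U$ in place of $I$ and $WU$ in place of $W$.

The vectors $I$ and $U$ are orthogonal to each other and to both six-dimensional subspaces. Multiplying out $WU$ shows that these subspaces have four principal angles $\pi/4$ and two principal angles $\pi/2$. The trace distance is therefore
$$a^2-c^2+(2+2\sqrt2)(ac-c^2),$$
which is strictly larger for every $p$.

## III. Discussion

Classically, the coordinates that an adversary leaves alone play no part in the optimal certificate. For quantum inputs, they can hold the partners needed for superdense coding. The certificate must allow for the full strength of this attack below the capacity threshold, and need not do so above it.

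Two cases remain open. For $p_c\le p<d/(d+1)$, we bound the leading coefficient but do not determine it. For $q=1/2$, we do not decide whether it jumps at $p_c$.

Theorems 2 and 3 concern high confidence, and verifying $p_{\mathrm A}\ge1-e^{-L}$ by sampling takes of order $e^L$ shots, as it does classically. Condition (4) applies at every confidence level.

## IV. Methods

Let $S$ be the attacked set and $R$ its complement. By adding idle qudits, assume $|S|=k$. We apply the noise on $R$ first and call the resulting states $\rho$ and $\sigma$. Put
$$\omega=\mathbb E_S\rho=\mathbb E_S\sigma,\qquad\hat\sigma=\mathcal D_S\sigma.$$
Both are positive definite. If $R$ is noiseless, restrict it to the support of the common marginal to ensure this.

Unless stated otherwise, $m=d^2$, and we drop this subscript from $a,c,H,\kappa$. Then $\mathcal D_SX=\sum_eP(e)X^e$ with $P(e)=a^{k-|e|}c^{|e|}$.

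We use the operator Jensen inequality in the form
$$f\Big(\sum_zB_z\otimes F_z\Big)\le\sum_zf(B_z)\otimes F_z,\tag{5}$$
for operator convex $f$, a POVM $\{F_z\}$, and Hermitian operators or scalars $B_z$ in the domain of $f$.

### A. Proof of Theorem 1

For $u\ge v\ge0$, define
$$\mathcal W_{u,v}X=\sum_eu^{k-|e|}v^{|e|}X^e=\sum_{T\subseteq S}(u-v)^{k-|T|}(mv)^{|T|}\,\mathbb E_TX\tag{6}$$
and
$$b_r(u,v)=uc^{-r}+va^{-r}+(m-2)vc^{-r}.$$
Thus $\mathcal W_{a,c}=\mathcal D_S$ and $Z(s)=b_s(a^{1+s},c^{1+s})$.

**Lemma 1.** *Let $\Pi$ be the spectral projection of $\omega$ for an eigenvalue $w$. If $\nu\ge0$, $\mathbb E_S\nu\le w\Pi$ and $0<r\le1$, then*
$$\operatorname{Tr}[\mathcal W_{u,v}(\nu)\,\hat\sigma^{-r}]\le(m^kw)^{-r}\,b_r(u,v)^k.$$

*Proof.* Fix $T\subseteq S$ and let $\sigma_T=\mathcal D_T\mathbb E_{S\setminus T}\sigma$. Keeping only the term in which all of $S\setminus T$ is replaced gives $\hat\sigma\ge p^{k-|T|}\sigma_T$. By operator monotonicity,
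$$\hat\sigma^{-r}\le p^{-r(k-|T|)}\sigma_T^{-r}.\tag{7}$$
The operator $\sigma_T^{-r}$ acts trivially on $S\setminus T$, and $w^r\mathbb E_S\nu\le\omega^{1+r}$. Hence
$$w^r\operatorname{Tr}[\mathbb E_T(\nu)\,\sigma_T^{-r}]=w^r\operatorname{Tr}[\mathbb E_S(\nu)\,\sigma_T^{-r}]\le Q_{1+r}(\omega\|\sigma_T).$$

Consider the preparation channel $e\mapsto(\mathbb E_{S\setminus T}\sigma)^e$ on labels $e\in(\mathbb Z_d^2)^T$. It maps the uniform distribution to $\omega$ and $P_m^{\otimes|T|}$ to $\sigma_T$. Data processing gives
$$Q_{1+r}(\omega\|\sigma_T)\le\Big[m^{-1-r}\big(a^{-r}+(m-1)c^{-r}\big)\Big]^{|T|}.$$
Sum over $T$ with the weights in (6), and use $p=mc$. ∎

Theorem 1 is the case $\nu=\rho$ of part (i) below, and (4) then follows from (3). Part (ii) is needed for Theorem 3.

**Lemma 2.** *Let $\nu\ge0$ and $\mathbb E_S\nu\le\omega$.*

*(i) For $0<s\le1$, we have $\tilde Q_{1+s}(\mathcal D_S\nu\|\hat\sigma)\le Z(s)^k$.*

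*(ii) If $0\le\mu\le\mathcal D_S\nu$, $0<r\le1$ and $s=r/(1+r)$, then*
$$\tilde Q_{1+s}(\mu\|\hat\sigma)\le\Big[m^{-k}\,\tilde Q_2(\mu\|\omega)\,b_r(a,c)^{k/r}\Big]^s.$$

*Proof.* In case (i), put $\mu=\mathcal D_S\nu$. Write $\omega=\sum_{j=1}^hw_j\Pi_j$ with distinct $w_j$, and set $\nu_j=\Pi_j\nu\Pi_j$ and $\mu_j=\Pi_j\mu\Pi_j$. The projections act only on $R$, so $\mathbb E_S\nu_j\le w_j\Pi_j$.

The pinching inequality [19] states that $\mu\le h\sum_j\mu_j$. On positive operators, $\tilde Q_{1+s}(\cdot\|\hat\sigma)^{1/(1+s)}$ is a weighted Schatten norm, so it is monotone and subadditive. Therefore
$$\tilde Q_{1+s}(\mu\|\hat\sigma)\le h^4\max_j\operatorname{Tr}[\mu_j^{1+s}\hat\sigma^{-s}].\tag{8}$$

For (i), the operators $\nu_j^e/(m^kw_j)$ sum to at most $\mathbb 1$. Complete them to a POVM, assigning the value $P(e)$ to outcome $e$ and $0$ to the extra outcome. Inequality (5) for $x^{1+s}$ gives
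$$\mu_j^{1+s}\le(m^kw_j)^s\,\mathcal W_{a^{1+s},c^{1+s}}(\nu_j).$$
By Lemma 1, the trace in (8) is at most $Z(s)^k$.

For (ii), expand in eigenbases of $\mu_j$ and $\hat\sigma$. Hölder's inequality gives
$$\operatorname{Tr}[\mu_j^{1+s}\hat\sigma^{-s}]\le\operatorname{Tr}[\mu_j^2]^s\,\operatorname{Tr}[\mu_j\hat\sigma^{-r}]^{s/r}.$$
Since $\tilde Q_2(\mu\|\omega)=\sum_{i,j}\|\Pi_i\mu\Pi_j\|_2^2/\sqrt{w_iw_j}$, the first trace on the right is at most $w_j\tilde Q_2(\mu\|\omega)$. Since $\mu_j\le\mathcal D_S\nu_j$, Lemma 1 bounds the second. The factors $w_j$ cancel.

This proves both claims up to the factor $h^4$. Apply these bounds to the $l$-th tensor powers of $\sigma,\nu,\mu$, with $lk$ attacked qudits. The hypotheses are preserved, both sides of each claim are raised to the power $l$, and $\omega^{\otimes l}$ has at most $(l+1)^h$ distinct eigenvalues. Take $l$-th roots and let $l\to\infty$. ∎

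### B. Proof of Theorem 2

*Attacks.* Let $m$ be $d$ or $d^2$. By Chebyshev's inequality, there is a constant $C$ such that the event
$$\log\big(P_m^{\otimes k}/P_m'^{\otimes k}\big)\ge k\kappa_m-C\sqrt k$$
has probability greater than $q$ under $P_m^{\otimes k}$. Under $P_m'^{\otimes k}$, its probability is at most $e^{-k\kappa_m+C\sqrt k}$.

If an attack and a measurement realize these two distributions to arbitrary accuracy, then (1) fails whenever $L<k\kappa_m-C\sqrt k$. Hence $K_q\le L/\kappa_m+O(\sqrt L)$.

For $m=d$, change $|1\rangle^{\otimes k}$ to $|0\rangle^{\otimes k}$ and measure in the computational basis. For $m=d^2$ and $p<p_c$, take an input from which a decoder on the noisy register $R$ recovers $k$ Bell pairs. The adversary applies a fixed nontrivial Weyl operator to each qudit of $S$. The classifier decodes and performs Bell measurements. Up to relabelling, the outcomes have the required distributions with arbitrarily small error.

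*Certificates.* Suppose that, for a constant $C$ depending only on $d$ and $p$,
$$\tilde Q_{1+s}(\mathcal D_S\rho\|\hat\sigma)\le e^{ks(\kappa_m+Cs)},\qquad0<s\le\tfrac12.\tag{9}$$
For $k\ge4$, take $s=k^{-1/2}$ in (3). Then (1) holds when $L>k\kappa_m+(C+2\log(1/q))\sqrt k$, so $K_q\ge L/\kappa_m-O(\sqrt L)$.

Theorem 1 gives (9) for $m=d^2$ and every $p$. It remains to prove (9) for $m=d$ when $p\ge d/(d+1)$.

*Entanglement-breaking noise.* As in Ref. [11], condition on the outcome of the measurement that implements the noise on $R$. This outcome has the same distribution for both inputs. By data processing, the left side of (9) is at most its average over the conditional states of $S$. We may thus assume that $R$ is empty.

Put $\hat\rho=\mathcal D_S\rho$ and $r=2s$. The Cauchy–Schwarz inequality gives
$$\tilde Q_{1+s}(\hat\rho\|\hat\sigma)^2\le Q_{1+s}(\hat\rho\|\hat\sigma)^2\le\operatorname{Tr}[\hat\rho^{1+r}]\operatorname{Tr}[\hat\rho\,\hat\sigma^{-r}].\tag{10}$$
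King's multiplicativity theorem [20] states that
$$\operatorname{Tr}[\hat\rho^{1+r}]\le\big(a_d^{1+r}+(d-1)c_d^{1+r}\big)^k=e^{k(-rH_d+O(r^2))}.$$

For the other factor, let $\theta_T=\mathcal D_T\operatorname{Tr}_{S\setminus T}\sigma$, and let $\tau$ denote the normalized trace. Set
$$g=-\tfrac1d\big(\log a_d+(d-1)\log c_d\big),\qquad\ell=\log(a_{d^2}/c_{d^2}).$$
We claim that
$$\tau(\theta_T^{-r})\le e^{|T|(rg+r^2\ell^2/2)}.\tag{11}$$

First, we show $\tau(\log\theta_T)\ge-|T|g$. For one qudit this follows from concavity, since pure inputs give equality. For larger $T$, pick $i\in T$. The noise on $T\setminus\{i\}$ breaks entanglement, so
$$\theta_T=\sum_z\mathcal D_i(\phi_z)\otimes E_z,$$
with states $\phi_z$ and positive operators $E_z$ summing to $E=\theta_{T\setminus\{i\}}$. The operators $F_z=E^{-1/2}E_zE^{-1/2}$ form a POVM. Multiplicativity of determinants and (5) for $-\log$ give
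$$\tau(\log\theta_T)=\tau(\log E)+\tau\Big(\log\sum_z\mathcal D_i(\phi_z)\otimes F_z\Big)\ge\tau(\log E)-g.$$
The bound follows by induction.

Second, we use the concentration argument of Ref. [21]. Number the qudits of $T$ and put $B=-\log\theta_T$. The Weyl expansion of $\mathcal D_i$ gives
$$d^2c_{d^2}\,\mathbb E_i\theta_T\le\theta_T\le d^2a_{d^2}\,\mathbb E_i\theta_T.$$
Operator monotonicity of the logarithm then yields $\|B-\mathbb E_iB\|\le\ell$.

Let $B_i=\mathbb E_{\{1,\dots,i\}}B$ and $\Delta_i=B_{i-1}-B_i$. We have $\|\Delta_i\|\le\ell$ and $\mathbb E_i\Delta_i=0$. Bounding the exponential by its chord gives $\mathbb E_ie^{r\Delta_i}\le\cosh(r\ell)\mathbb 1$. By the Golden–Thompson inequality,
$$\tau(e^{rB_{i-1}})\le\tau(e^{rB_i}\,\mathbb E_ie^{r\Delta_i})\le e^{r^2\ell^2/2}\,\tau(e^{rB_i}).$$
Iterating until $B_{|T|}=\tau(B)\mathbb 1$ proves (11).

Finally, $\sigma_T=d^{-(k-|T|)}\mathbb 1\otimes\theta_T$. Equations (6), (7), (11) and (2) give
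$$\operatorname{Tr}[\hat\rho\,\hat\sigma^{-r}]\le\big((1-p)c_d^{-r}+p\,e^{rg+r^2\ell^2/2}\big)^k=e^{k(r(H_d+\kappa_d)+O(r^2))}.$$
Substituting in (10) proves (9) for $m=d$. ∎

### C. Proof of Theorem 3

Again let $m=d^2$. For $\lambda>0$, define
$$J(\rho,\lambda)=\min_{X\in\mathcal X}\operatorname{Tr}\big[\rho\,(\mathbb 1+\lambda X)^{-1}\big],\qquad\mathcal X=\{X\ge0:\mathbb E_SX\le\mathbb 1\}.$$
The set $\mathcal X$ is convex and compact, and $0<J<1$. For $\lambda=m^{-k}e^{\delta k}$ with small $\delta$, one may think of $1-J$ as the probability that $S$ is almost maximally entangled with $R$. We first bound this quantity, and then show that it controls every attack of nearly full strength.

Let $X$ be a minimizer and $N=(\mathbb 1+\lambda X)^{-1}$. Differentiating along the segment from $X$ to any $X'\in\mathcal X$ gives
$$\operatorname{Tr}[N\rho NX']\le\operatorname{Tr}[N\rho NX]=\lambda^{-1}\operatorname{Tr}[\rho(N-N^2)]\le\lambda^{-1}.\tag{12}$$

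Write $\mathcal P_t=e^{t\mathcal L}$ with $\mathcal L=\sum_{i\in R}(\mathbb E_i-\mathrm{id})$. This is $\mathcal D_R$ at noise $1-e^{-t}$. For fixed $S$ and $R$, let
$$J_t(\lambda)=\min_\psi J(\mathcal P_t\psi,\lambda),$$
where the minimum is over all states.

**Lemma 3.** *For $\lambda<1$,*
$$1-J_{t_c}(\lambda)\le\frac{k\log d+\log2}{\log(1/\lambda)}.$$

*Proof.* The capacity vanishes at $p_c$. Every $\rho=\mathcal P_{t_c}\psi$ therefore has relative entropy
$$D(\rho\|\mathbb E_S\rho)=k\log d-H(S|R)\le k\log d.$$
The test $\mathbb 1-N\le\lambda X$ has probability $1-J(\rho,\lambda)$ under $\rho$ and at most $\lambda$ under $\mathbb E_S\rho$. Data processing bounds the same relative entropy below by $(1-J(\rho,\lambda))\log(1/\lambda)-\log2$. ∎

**Lemma 4 (Moore–Shannon inequality).** *Fix $\gamma>0$ and let $j(t)=J_t(\gamma/t)$. Then, for almost every $t>0$,*
$$t\,j'(t)\ge j(t)(1-j(t)).$$
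*Moreover, $j(t)/[t(1-j(t))]$ is non-decreasing.*

*Proof.* The function $j$ is the minimum, over a compact set of pairs $(\psi,X)$, of the smooth function
$$\operatorname{Tr}\big[\psi\,\mathcal P_t\big((\mathbb 1+\gamma X/t)^{-1}\big)\big].$$
It is therefore locally Lipschitz. Wherever it is differentiable, its derivative equals the $t$-derivative at any minimizing pair. Choose such a pair with $\psi$ an eigenstate of $\mathcal P_tN$, whose eigenvalue is then $j$. With $\rho=\mathcal P_t\psi$ and $\lambda=\gamma/t$,
$$t\,j'=t\operatorname{Tr}[\rho\,\mathcal LN]+j-\operatorname{Tr}[\rho N^2].\tag{13}$$

For $X'\in\mathcal X$ and $N'=(\mathbb 1+\lambda X')^{-1}$, we have the identity
$$N'-N=\lambda N(X-X')N+(N'-N)(\mathbb 1+\lambda X')(N'-N).$$
Together with (12), it gives
$$\operatorname{Tr}[\rho(N'-N)]\ge\operatorname{Tr}[\rho(N'-N)^2].$$
Write $B^{i,e}$ for the conjugate of $B$ by the Weyl operator $e$ on qudit $i\in R$. These conjugations preserve $\mathcal X$. Taking $X'=X^{i,e}$ and summing gives
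$$\operatorname{Tr}[\rho\,\mathcal LN]\ge\operatorname{Tr}[\rho\,\Gamma(N)],\qquad\Gamma(B):=\frac1m\sum_{i\in R}\sum_{e\in\mathbb Z_d^2}(B^{i,e}-B)^2.$$

We now use the usual semigroup proof of a local Poincaré inequality [22]. Expanding the squares shows that $\Gamma(B)=\mathcal L(B^2)-B\mathcal LB-(\mathcal LB)B$. The semigroup commutes with Weyl conjugations, so the Kadison–Schwarz inequality gives $\Gamma(\mathcal P_uN)\le\mathcal P_u\Gamma(N)$. Differentiating $\mathcal P_u[(\mathcal P_{t-u}N)^2]$ in $u$ yields
$$\mathcal P_t(N^2)-(\mathcal P_tN)^2=\int_0^t\mathcal P_u\Gamma(\mathcal P_{t-u}N)\,du\le t\,\mathcal P_t\Gamma(N).$$
Evaluate this in the eigenstate $\psi$ to obtain
$$\operatorname{Tr}[\rho N^2]-j^2\le t\operatorname{Tr}[\rho\,\mathcal LN].$$
With (13), this proves the differential inequality. Integrating the derivative of $\log(j/(1-j))$ gives the monotonicity. ∎

**Lemma 5.** *For every $\delta>0$ there is $\eta\in(0,\kappa)$, depending only on $d,p,\delta$, such that every test with $\operatorname{Tr}[M\hat\sigma]\le e^{-k(\kappa-\eta)}$ satisfies*
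$$\operatorname{Tr}[M\mathcal D_S\rho]\le1-J(\rho,m^{-k}e^{\delta k})+o(1).$$
*The error tends to zero as $k\to\infty$, uniformly in $R,\rho,\sigma,M$.*

*Proof.* Put $\lambda=m^{-k}e^{\delta k}$ and $J=J(\rho,\lambda)$, and take $N$ as in (12). We construct a filtered version of $\rho$ that almost never passes the test, and then compare it with $\rho$.

*Step 1: filtering.* Following Datta and Renner [23], define
$$\omega'=\omega+k^{-1}\mathbb E_S(N\rho N),\qquad G=\omega^{1/2}\omega'^{-1/2},\qquad\nu=k^{-1}GN\rho NG^\dagger.$$
The operator $G$ is a contraction acting only on $R$, so $G^\dagger\mathcal XG\subseteq\mathcal X$. The definition of $G$ and (12) give
$$\mathbb E_S\nu\le\omega,\qquad\operatorname{Tr}[\nu X']\le\lambda^{-1}\quad\text{for all }X'\in\mathcal X.\tag{14}$$
Let $\bar G=(G+G^\dagger)/2$. Since $\mathbb E_S\rho=\omega\le\omega'$,
$$\operatorname{Tr}[\rho(\mathbb 1-\bar G)]\le\operatorname{Tr}[\omega'(\mathbb 1-\bar G)]\le1+\tfrac1k-\operatorname{Tr}[\omega^{1/2}\omega'^{1/2}]\le\tfrac1k.\tag{15}$$

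*Step 2: a second-moment bound.* Let
$$\mathcal T=\big\{e:\big||e|-(1-a)k\big|\le k^{2/3}\big\},\qquad\mu=\sum_{e\in\mathcal T}P(e)\nu^e.$$
Hoeffding's inequality gives $\operatorname{Tr}[\mathcal D_S\nu-\mu]\le2\exp(-2k^{1/3})$. On $\mathcal T$, we have $P(e)=\exp(-kH+o(k))$.

The operator $X_0=\omega^{-1/2}\nu\,\omega^{-1/2}$ and its Weyl conjugates belong to $\mathcal X$. By (14), the nonnegative numbers $\pi(f)=m^{-k}\operatorname{Tr}[\nu X_0^f]$ satisfy
$$\sum_f\pi(f)=\operatorname{Tr}[\nu\,\mathbb E_SX_0]\le1,\qquad\pi(f)\le\exp(-\delta k).$$
Since $\omega$ commutes with the Weyl operators on $S$,
$$\begin{aligned}m^{-k}\tilde Q_2(\mu\|\omega)&=\sum_{e,e'\in\mathcal T}P(e)P(e')\,\pi(e'-e)\\&\le\exp(-kH+o(k))\sum_f\pi(f)\Pr_{e\sim P}[e+f\in\mathcal T].\end{aligned}$$

Choose $\epsilon>0$ so that at most $\exp(\delta k/2)$ labels $f$ have $|f|\le\epsilon k$. These contribute at most $\exp(-\delta k/2)$ to the last sum.

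For any other $f$, the weight $|e+f|$ is a sum of independent indicators with mean $(1-a)k+(1-p)|f|$. Hoeffding's inequality bounds the probability that $e+f\in\mathcal T$ by $\exp(-2(1-p)^2\epsilon^2k+o(k))$.

Fix $\eta\in(0,\kappa)$ with $3\eta<\min\{\delta/2,\,2(1-p)^2\epsilon^2\}$. For large $k$,
$$m^{-k}\tilde Q_2(\mu\|\omega)\le e^{-k(H+3\eta)}.$$

*Step 3: the filtered state fails the test.* By (2), we can fix $r\in(0,1]$ with $r^{-1}\log b_r(a,c)\le H+\kappa+\eta$. For $s=r/(1+r)$, Lemma 2(ii) gives
$$\tilde Q_{1+s}(\mu\|\hat\sigma)\le e^{sk(\kappa-2\eta)}.$$
Inequality (3) then gives $\operatorname{Tr}[M\mu]^{1+s}\le e^{-sk\eta}$. Restoring the terms outside $\mathcal T$, we obtain
$$k\operatorname{Tr}[M\mathcal D_S\nu]=o(1).\tag{16}$$

*Step 4: comparison with $\rho$.* Use the Hilbert–Schmidt inner product, and put $\xi=\rho^{1/2}$ and $\zeta=GN\xi$. Then
$$\zeta\zeta^\dagger=k\nu,\qquad\|\zeta\|_2^2\le\|N\xi\|_2^2\le J.$$
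By (15), $\|G^\dagger\xi-\xi\|_2^2\le2/k$. Hence $|\langle\xi,\zeta\rangle|\ge J-\sqrt{2/k}$.

Let $M'=\mathcal D_SM$ and $y=\operatorname{Tr}[M'\rho]$. Split the identity as $M'+(\mathbb 1-M')$ and apply Cauchy–Schwarz to each term. With (16),
$$J-\sqrt{2/k}\le\sqrt{k\operatorname{Tr}[M'\nu]}+\sqrt{(1-y)J}\le o(1)+\frac{1-y+J}{2}.$$
Thus $y\le1-J+o(1)$. ∎

*Proof of Theorem 3.* Let $0<\delta<\log d$ and $\lambda=m^{-k}e^{\delta k}$. Lemma 3 gives, uniformly in $R$,
$$\frac{J_{t_c}(\lambda t/t_c)}{1-J_{t_c}(\lambda t/t_c)}\ge1-\frac{\delta}{\log d}-o(1).$$
Apply Lemma 4 between $t_c$ and $t$, with $\gamma=\lambda t$. Since $\rho$ is an output of $\mathcal P_t$,
$$1-J(\rho,\lambda)\le1-J_t(\lambda)\le\frac{t_c}{t_c+t(1-\delta/\log d)}+o(1).$$
Choose $\delta$ so small that the fraction is below $q$, and take $\eta$ from Lemma 5. For all sufficiently large $k$, implication (1) then holds whenever $L\ge k(\kappa-\eta)$, for registers of every size. Therefore
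$$\liminf_{L\to\infty}\frac{K_q(p,L)}L\ge\frac1{\kappa_{d^2}-\eta}>\frac1{\kappa_{d^2}}.\qquad∎$$

## References

1. M. Weber, N. Liu, B. Li, C. Zhang and Z. Zhao, Optimal provable robustness of quantum classification via quantum hypothesis testing, arXiv:2009.10064.
2. Y. Du, M.-H. Hsieh, T. Liu, D. Tao and N. Liu, *Phys. Rev. Research* **3**, 023153 (2021).
3. J. Cohen, E. Rosenfeld and J. Z. Kolter, Certified adversarial robustness via randomized smoothing, *ICML* (2019).
4. G.-H. Lee, Y. Yuan, S. Chang and T. Jaakkola, Tight certificates of adversarial robustness for randomly smoothed classifiers, *NeurIPS* (2019).
5. B. Li, C. Chen, W. Wang and L. Carin, Certified adversarial robustness with additive noise, *NeurIPS* (2019).
6. C. Hirche, C. Rouzé and D. Stilck França, arXiv:2202.10717.
7. A. Angrisani, M. Doosti and E. Kashefi, arXiv:2307.04733.
8. D. Alabi and T. Nuradha, arXiv:2601.00337.
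9. X. Shi, arXiv:2607.06307, Theorem 9.
10. C. Li, J. Guan and M. Ying, Entanglement-assisted quantum differential privacy, arXiv:2611.25775.
11. J. Guan and Y. Qin, Parallel composition of quantum differential privacy: the role of measurement restrictions, arXiv:2612.30440.
12. C. H. Bennett and S. J. Wiesner, *Phys. Rev. Lett.* **69**, 2881 (1992).
13. M. Tomamichel, *Quantum Information Processing with Finite Resources* (Springer, 2016), Chapter 4.
14. I. Devetak, *IEEE Trans. Inf. Theory* **51**, 44 (2005). See also S. Lloyd, *Phys. Rev. A* **55**, 1613 (1997), and P. Shor, MSRI lecture notes (2002).
15. M. Horodecki and P. Horodecki, *Phys. Rev. A* **59**, 4206 (1999).
16. T. V. Kondra, R. Brinster, H. Kampermann, D. Bruß and N. Wyderka, arXiv:2608.01308.
17. S. Beigi and M. Tomamichel, arXiv:2609.11771.
18. E. F. Moore and C. E. Shannon, *J. Franklin Inst.* **262**, 191 (1956).
19. M. Hayashi, *J. Phys. A* **35**, 10759 (2002).
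20. C. King, *IEEE Trans. Inf. Theory* **49**, 221 (2003).
21. G. De Palma, M. Marvian, D. Trevisan and S. Lloyd, *IEEE Trans. Inf. Theory* **67**, 6627 (2021).
22. D. Bakry, I. Gentil and M. Ledoux, *Analysis and Geometry of Markov Diffusion Operators* (Springer, 2014).
23. N. Datta and R. Renner, *IEEE Trans. Inf. Theory* **55**, 2807 (2009).
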